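\documentclass[11pt]{amsart}
\usepackage[hmargin=1in,height=8.8in]{geometry}
\usepackage{amssymb,amsthm,times}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assump}{Assumption}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\ee}{\mathbf{e}}
\newcommand{\diff}{{\rm d}}
\newcommand{\re}{\operatorname{Re}}

\title[The range of the barrier under Poisson exercise]{The exact range of the optimal barrier for perpetual options with Poisson exercise in L\'evy models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
P\'erez and Yamazaki showed that, in an exponential L\'evy model, a perpetual put exercisable only at Poisson times has an optimal barrier between the classical barrier and the strike. We find the exact range of this barrier over all L\'evy models with non-monotone paths, a given finite growth rate and a given classical barrier. The range is an explicit half-open interval, and its upper end is attained by the Black--Scholes model alone. For the same models, we characterize the orders at which the barrier can converge as the Poisson rate $\lambda$ grows. We also show that, unless the log-price is a subordinator, the put is worth less than $\frac{\lambda}{r+\lambda}e^{r/(r+\lambda)}$ times the classical put, where $r>0$ is the discount rate, and that this constant is best possible. Versions for the call hold when the growth rate is below $r$.

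\smallskip
\noindent AMS 2020 Subject Classifications: 60G40, 60G51, 60E15, 91G20
\end{abstract}

\maketitle

\section{Introduction}

When a stock price is the exponential of a L\'evy process $X$, the perpetual American put with strike $K$ and discount rate $r>0$ is optimally exercised once the price falls to a barrier $A_\infty$; see Mordecki \cite{M} and Alili and Kyprianou \cite{AK}. P\'erez and Yamazaki \cite{PY} allowed exercise only at the arrival times of an independent Poisson process of rate $\lambda$. They proved that a barrier strategy is again optimal and that its barrier satisfies
\begin{equation}\label{PYbound}
A_\infty\le A_\lambda<K.
\end{equation}
For processes with one-sided jumps they computed $A_\lambda$ and the value $V_\lambda$, and observed numerically that these approach the classical $A_\infty$ and $V_\infty$ as $\lambda\uparrow\infty$.

We ask how far \eqref{PYbound} can be improved without specifying the model, and how close the Poisson solution can come to the classical one. There are three results.

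First, we fix $A_\infty$ and a finite growth rate $\alpha=\log\E e^{X_1}$, and let $X$ range over all L\'evy processes with non-monotone paths that match these two numbers. One of them is a Brownian motion with drift; call its barrier $A_\lambda^{BS}$. We prove that
\begin{equation}\label{intro_range}
\frac{rK+\lambda A_\infty}{r+\lambda}<A_\lambda\le A_\lambda^{BS},
\end{equation}
and that every point of this interval occurs (Theorems \ref{thm_bounds} and \ref{thm_range}). Equality on the right, for a single $\lambda$, forces $X$ to have no jumps. We also obtain the exact range of $V_\lambda(s)$ for initial prices $s\ge A_\lambda^{BS}$, and the Black--Scholes model is the unique minimizer.

Second, we give a lower bound on the cost of the Poisson restriction. For every $X$ that is not a subordinator, and all $s,\lambda>0$,
\[
V_\lambda(s)<\frac{\lambda}{r+\lambda}\,e^{r/(r+\lambda)}\,V_\infty(s).
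\]
The constant is best possible for each $\lambda$ (Theorems \ref{thm_loss} and \ref{thm_loss_sharp}).

Third, for the models in \eqref{intro_range}, we characterize up to constant factors the functions that arise as $\lambda\mapsto A_\lambda-A_\infty$. The fastest order is $\lambda^{-1}$, the slowest is $\lambda^{-1/2}$, and every order obeying the corresponding two-sided scaling condition occurs (Theorem \ref{thm_rates}).

The upper bound in \eqref{intro_range} comes from a monotonicity property of the Wiener--Hopf factors. For these models, the Black--Scholes volatility implied by the classical barrier is a nonincreasing function of the discount rate, and it is strictly decreasing if $X$ has jumps (Proposition \ref{prop_mono}).

Stopping at Poisson times was introduced by Dupuis and Wang \cite{DW}, who solved the Black--Scholes call and found its asymptotics in $\lambda$. Diffusions are treated in \cite{Le,ALSS}. Convergence as $\lambda\uparrow\infty$ is proved by Palmowski et al.\ \cite{PPY} for L\'evy models with a negative discount rate, and Lange and Ralph \cite{LR} characterize convergence of the value for Hunt processes. These two convergence theorems are qualitative. It is also known that, under suitable conditions, adding jumps to a fixed diffusion raises the prices of convex claims; see Ekstr\"om and Tysk \cite{ET}. Such comparisons move $A_\infty$ as well as $A_\lambda$, and so do not give \eqref{intro_range}. The closest precedent that we know is Klass's inequality \cite{Kl}, $\E\max_{k\le n}W_k^+\le(2-1/n)\E W_n^+$ for a centered random walk $W$. For a centered L\'evy process, it implies that $\sqrt p$ times the expected supremum up to an independent exponential time of rate $p$ is nonincreasing in $p$. Proposition \ref{prop_mono}(ii) is a multiplicative counterpart that allows any growth rate and identifies the case of equality.

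Section \ref{sec_problem} sets up the problem and writes its solution in Wiener--Hopf form. The bounds are proved in Section \ref{sec_bounds}, and the examples showing that they are sharp are built in Section \ref{sec_onesided}. Section \ref{sec_call} treats the call, and Section \ref{sec_num} evaluates the bounds in an example from \cite{PY}.

\section{The problem}\label{sec_problem}

Let $X$ be a L\'evy process with $X_0=0$, and write $\E_s$ for the expectation when the stock price is $S_t=se^{X_t}$. Let $\mathcal T=\{T_1,T_2,\dots\}$ be the arrival times of an independent Poisson process of rate $\lambda>0$, and put $T_0=0$. We fix $K,r>0$ and write
\[
q:=r+\lambda
\]
throughout. The value of the put is
\begin{equation}\label{problem}
V_\lambda(s):=\sup_\tau\E_s\big[e^{-r\tau}(K-S_\tau)^+1_{\{\tau<\infty\}}\big],\quad s>0,
\end{equation}
where $\tau$ runs over the stopping times of the joint filtration with values in $\mathcal T\cup\{\infty\}$. We write $\bar V_\lambda$ for the value when $\tau=0$ is also allowed, and $V_\infty$ for the value when all stopping times are allowed. Until Section \ref{sec_call} we assume the following.

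\begin{assump}\label{assump}
$X$ is not a subordinator, that is, its paths are not a.s.\ nondecreasing.
\end{assump}

We say that $X$ has \emph{non-monotone paths} if neither $X$ nor $-X$ is a subordinator. For $p>0$, let $\ee_p$ be an independent exponential time of rate $p$, and define
\[
M_p:=\sup_{t\le\ee_p}X_t,\qquad I_p:=\inf_{t\le\ee_p}X_t,\qquad a(p):=\E e^{I_p}\in(0,1),\qquad\gamma(p):=\frac{a(p)}{1-a(p)},
\]
as well as
\[
h_p(y):=\E\big[(1-ye^{I_p})^+\big],\quad y>0.
\]
If $-I_p$ is exponentially distributed, then $\gamma(p)$ is its rate.

We use three standard facts from the Wiener--Hopf factorization; see \cite[Section 45]{S} and \cite[Chapter 6]{K}.
\begin{enumerate}
\item[(W1)] $X_{\ee_p}$ has the law of the sum of independent copies of $M_p$ and $I_p$.
\item[(W2)] For $z\ge0$, we have $\log\E e^{zI_p}=\int_0^\infty t^{-1}e^{-pt}\,\E[e^{z(X_t\wedge0)}-1]\,\diff t$.
\item[(W3)] For $\re z\ge0$, we have $\E e^{-zM_p}=1/(1+\phi_p(z))$, where
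\[
\phi_p(z)=d_pz+\int_{(0,\infty)}(1-e^{-zx})\,\nu_p(\diff x),\qquad d_p\ge0,\quad\int(1\wedge x)\,\nu_p(\diff x)<\infty.
\]
\end{enumerate}
In (W3), $1+\phi_p(z)=\kappa(p,z)/\kappa(p,0)$ with $\kappa$ the exponent of the ascending ladder process. For a compound Poisson process, (W3) holds because $M_p$ is a geometric sum of strict ladder heights.

\begin{remark}[Classical case]
By \cite{M},
\begin{equation}\label{classical}
A_\infty=Ka(r)\qquad\text{and}\qquad V_\infty(s)=Kh_r(s/A_\infty).
\end{equation}
Moreover, $e^{-rt}V_\infty(S_t)$ is a bounded right-continuous supermartingale.
\end{remark}

As in \cite{PY}, we define $A_\lambda$ to be the right endpoint of $\{s:\bar V_\lambda(s)=K-s\}$. The next proposition combines two known ingredients. One is the solution of Darling et al.\ \cite{DLT} for random walks. The other is a decomposition of the extremum of a L\'evy process inspected at Poisson times, for which see \cite{AI,BM}. We include the short proof.

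\begin{proposition}\label{prop_solution}
We have
\begin{equation}\label{barrier}
A_\lambda=K\frac{a(r)}{a(q)}=A_\infty\Big(1+\frac1{\gamma(q)}\Big)<K,
\end{equation}
the stopping time $\inf\{T\in\mathcal T:S_T\le A_\lambda\}$ is optimal in \eqref{problem}, and
\begin{equation}\label{value}
V_\lambda(s)=\frac{\lambda K}{q}\,\E\big[h_r(se^{M_q}/A_\lambda)\big],\quad s>0.
\end{equation}
Moreover, $V_\lambda(A_\lambda)=K-A_\lambda$.
\end{proposition}

\begin{proof}
Let $W$ be a random walk from $0$ with steps distributed as $Y:=X_{\ee_q}$. Let $N$ be independent of $W$ with $\p(N\ge n)=(\lambda/q)^n$, and put $J:=\min_{0\le n\le N}W_n$. The variable $W_n$ is distributed as $X$ at an independent gamma time of shape $n$ and rate $q$. Hence Spitzer's identity gives, for $z\ge0$,
\[
\log\E e^{zJ}=\sum_{n\ge1}\frac{(\lambda/q)^n}{n}\,\E[e^{z(W_n\wedge0)}-1]=\int_0^\infty\frac{e^{-rt}-e^{-qt}}{t}\,\E[e^{z(X_t\wedge0)}-1]\,\diff t.
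\]
By (W2) and then (W1),
\begin{equation}\label{decomp}
J+I_q\overset{d}{=}I_r\qquad\text{and}\qquad J+Y\overset{d}{=}I_r+M_q,
\end{equation}
where all summands are independent. In particular, $\hat A:=K\E e^J$ equals $Ka(r)/a(q)$. It is less than $K$ by Assumption \ref{assump}.

Put $f_s(x):=K(1-se^x/\hat A)^+$ and $u(s):=\E f_s(J)$. Since $J\le0$, we have $u(s)=K-s$ for $s\le\hat A$. Since $\p(J=0)>0$, we have $u(s)>K-s$ for $s>\hat A$. Conditioning on the first step and using that $f_s$ is nonincreasing, we get
\[
u(s)=\frac rqf_s(0)+\frac\lambda q\,\E\big[f_s(0)\vee f_s(Y+J)\big]\ge\frac\lambda q\,\E f_s(Y+J)=\E_s\big[e^{-rT_1}u(S_{T_1})\big].
\]
Equality holds for $s\ge\hat A$, because then $f_s(0)=0$.

Thus $(e^{-rT_n}u(S_{T_n}))_{n\ge0}$ is a bounded supermartingale that dominates the discounted payoff and tends to $0$. Its conditional increment vanishes when $S_{T_n}\ge\hat A$, and it equals the discounted payoff when $S_{T_n}\le\hat A$. Optional stopping from $n=0$ gives $\bar V_\lambda=u$, so $A_\lambda=\hat A$. Optional stopping from $n=1$ shows that the stated rule is optimal and that $V_\lambda(s)=(\lambda/q)\E f_s(Y+J)$. By \eqref{decomp}, this is \eqref{value}. Finally, $V_\lambda(\hat A)=u(\hat A)=K-\hat A$.
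\end{proof}

\section{Bounds for a general L\'evy process}\label{sec_bounds}

By \eqref{barrier}, our task is to bound $\gamma(q)$ in terms of $\gamma(r)$. We do so by a differential inequality, which needs one lemma about each Wiener--Hopf factor. The first rests on the classical ``new worse than used'' property of such extrema; compare \cite{B} for geometric sums.

\begin{lemma}\label{lem_inf}
For each $p>0$, the function $y\mapsto y^{\gamma(p)}h_p(y)$ is nondecreasing on $(0,\infty)$. If it is constant on $[1,\infty)$, then $-I_p$ is exponential with rate $\gamma(p)$.
\end{lemma}

\begin{proof}
Write $a=a(p)$ and $\gamma=\gamma(p)$. For $y\le1$ we have $h_p(y)=1-ay$, and the derivative of $y^\gamma(1-ay)$ is $\gamma y^{\gamma-1}(1-y)\ge0$.

For $x\ge0$, let $F(x):=\p(-I_p>x)$. At the first passage time strictly below $-x$, the process is at or below $-x$. The strong Markov property and the lack of memory of $\ee_p$ therefore give $F(x+y)\ge F(x)F(y)$ for $x,y\ge0$. Hence, for $x\ge0$,
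\begin{equation}\label{H}
H(x):=h_p(e^x)=\int_0^\infty e^{-y}F(x+y)\,\diff y\ge F(x)\int_0^\infty e^{-y}F(y)\,\diff y=(1-a)F(x).
\end{equation}
Since $H(x)=e^x\int_x^\infty e^{-y}F(y)\diff y$, the function $H$ is locally absolutely continuous, and
\[
H'=H-F\ge H-\frac{H}{1-a}=-\gamma H\quad\text{a.e.}
\]
So $e^{\gamma x}H(x)$ is nondecreasing on $[0,\infty)$. If it is constant, then $H(x)=(1-a)e^{-\gamma x}$, and $F(x)=H(x)-H'(x)=e^{-\gamma x}$ for a.e.\ $x\ge0$.
\end{proof}

When $\alpha:=\log\E e^{X_1}$ is finite, define $v(p)$ by
\begin{equation}\label{def_v}
v(p)\,\gamma(p)\big(\gamma(p)+1\big)-\alpha\gamma(p)=p,\quad p>0.
\end{equation}
To interpret this, suppose that $X$ is a Brownian motion with volatility $\sigma$ and growth rate $\alpha$. Then $-I_p$ is exponential, and its rate is the positive root $g$ of $\frac12\sigma^2g(g+1)-\alpha g=p$. So $v\equiv\sigma^2/2$. In general, $\sqrt{2v(p)}$ is the Black--Scholes volatility implied by the classical barrier at discount rate $p$.

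\begin{lemma}\label{lem_sup}
If $\alpha$ is finite, then for each $p>0$,
\[
m_p:=d_p+\int_{(0,\infty)}(e^x-1)\,\nu_p(\diff x)=\frac{v(p)\gamma(p)}{p}.
\]
In particular, $v(p)>0$ if $X$ has non-monotone paths.
\end{lemma}

\begin{proof}
Let $\psi$ be the exponent with $\E e^{zX_t}=e^{t\psi(z)}$ for $0\le\re z\le1$. By (W1) and (W3),
\begin{equation}\label{WH}
1+\phi_p(-z)=\frac{p-\psi(z)}{p}\,\E e^{zI_p},\quad\re z=0.
\end{equation}
The left side is holomorphic in $\{\re z<0\}$, the right side is holomorphic in $\{0<\re z<1\}$, and each is continuous up to the boundary. By Morera's theorem, together they define a holomorphic function on $\{\re z<1\}$. For $\re z<0$, its derivative is $-d_p-\int xe^{zx}\nu_p(\diff x)$.

The Laplace transform of a positive measure is singular at its abscissa of convergence \cite[Chapter II, Theorem 5b]{W}. So this integral converges for all real $z<1$, and \eqref{WH} holds for $z\in(0,1)$ with $\phi_p(-z)$ given by its integral formula. Letting $z\uparrow1$, monotone convergence gives $1-m_p=a(p)(p-\alpha)/p$. Hence
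\[
m_p=\frac{p+\alpha\gamma(p)}{p\,(1+\gamma(p))}=\frac{v(p)\gamma(p)}p.
\]
Finally, $m_p=0$ only if $M_p=0$ a.s., in which case $-X$ is a subordinator.
\end{proof}

\begin{proposition}\label{prop_mono}
{\rm(i)} The function $\gamma$ is increasing and $p\mapsto\gamma(p)/p$ is nonincreasing. The latter is strictly decreasing if $X$ has non-monotone paths.

{\rm(ii)} Suppose that $X$ has non-monotone paths and $\alpha$ is finite. If $X$ is a Brownian motion with drift, then $v$ is constant. Otherwise $v'(p)<0$ for every $p>0$.
\end{proposition}

\begin{proof}
By (W2), $\log a(p)=-\int_0^\infty t^{-1}e^{-pt}\,\E(1-e^{X_t})^+\diff t$. So $a$ is smooth, and (W1) gives
\[
\frac{pa'(p)}{a(p)}=\E(1-e^{X_{\ee_p}})^+=\E h_p(e^{M_p}).
\]
Because $\gamma'/\gamma=a'/(a(1-a))$ and $h_p(1)=1-a(p)$, we obtain
\begin{equation}\label{elasticity}
\frac{p\gamma'(p)}{\gamma(p)}=\frac{\E h_p(e^{M_p})}{h_p(1)}.
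\end{equation}

(i) For $y>1$ we have $0<h_p(y)<h_p(1)$, where positivity follows from Lemma \ref{lem_inf}. So \eqref{elasticity} lies in $(0,1]$, and it is less than $1$ unless $M_p=0$ a.s.

(ii) Fix $p$ and write $\gamma=\gamma(p)$ and $v=v(p)$. We apply Lemma \ref{lem_inf} to \eqref{elasticity}, then (W3), then the inequality $1-e^{-\gamma x}<\gamma(e^x-1)$ for $x>0$, and finally Lemma \ref{lem_sup}:
\begin{equation}\label{chain}
\frac{p\gamma'}{\gamma}\ge\E e^{-\gamma M_p}=\frac1{1+\phi_p(\gamma)}\ge\frac1{1+\gamma m_p}=\frac p{p+v\gamma^2}.
\end{equation}
By \eqref{def_v}, we have $v(2\gamma+1)-\alpha=(p+v\gamma^2)/\gamma$. Differentiating \eqref{def_v} therefore gives
\[
v'\gamma(\gamma+1)=1-\frac{\gamma'}{\gamma}\,(p+v\gamma^2)\le0.
\]

Suppose that $v'(p)=0$. Then both inequalities in \eqref{chain} are equalities. The second forces $\nu_p=0$, so $M_p$ is exponential with mean $d_p=m_p>0$. Since $M_p$ then has support $[0,\infty)$ and $h_p$ is continuous, the first forces $y^\gamma h_p(y)$ to be constant on $[1,\infty)$. By Lemma \ref{lem_inf}, $-I_p$ is exponential as well. Now \eqref{WH} reads
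\[
p-\psi(z)=p\,(1-d_pz)(1+z/\gamma).
\]
Thus $\psi$ is quadratic, and $X$ is a Brownian motion with drift. That $v$ is constant in this case was noted after \eqref{def_v}.
\end{proof}

For $\alpha\in\R$ and $A\in(0,K)$, let $\cL(\alpha,A)$ be the set of L\'evy processes with non-monotone paths such that $\E e^{X_1}=e^\alpha$ and $A_\infty=A$. On this set, $\gamma(r)$ and $v(r)$ take the values
\[
\gamma_0:=\frac A{K-A}\qquad\text{and}\qquad v_0:=\frac{r+\alpha\gamma_0}{\gamma_0(\gamma_0+1)}.
\]
By Lemma \ref{lem_sup}, the set is empty unless $v_0>0$. If $v_0>0$, which is automatic for $\alpha\ge0$, then it contains exactly one Brownian motion with drift. We call it $X^{BS}$; its volatility is $\sqrt{2v_0}$. Let $g_\lambda$ be the positive root of
\[
v_0\,g(g+1)-\alpha g=r+\lambda,
\]
and define
\[
L_\lambda:=\frac{rK+\lambda A}{r+\lambda}=A\Big(1+\frac r{q\gamma_0}\Big)\qquad\text{and}\qquad U_\lambda:=A\Big(1+\frac1{g_\lambda}\Big).
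\]
By \eqref{barrier}, $U_\lambda$ is the barrier of $X^{BS}$. Note that $\gamma_0$ and $L_\lambda$ do not involve $\alpha$. By Lemma \ref{lem_inf}, \eqref{classical} and \eqref{value}, whenever $A_\infty=A$,
\begin{equation}\label{power}
s\mapsto s^{\gamma_0}V_\infty(s)\quad\text{and}\quad s\mapsto s^{\gamma_0}V_\lambda(s)\quad\text{are positive and nondecreasing.}
\end{equation}

\begin{theorem}\label{thm_bounds}
Let $X\in\cL(\alpha,A)$ and $\lambda>0$. Then
\begin{equation}\label{barrier_bounds}
L_\lambda<A_\lambda\le U_\lambda,
\end{equation}
and for every $s\ge U_\lambda$,
\begin{equation}\label{value_bounds}
(K-U_\lambda)\Big(\frac{U_\lambda}s\Big)^{\gamma_0}\le V_\lambda(s)<\frac{\lambda}{r+\lambda}(K-A).
\end{equation}
Each of the two weak inequalities is an equality if and only if $X$ has the law of $X^{BS}$.
\end{theorem}

\begin{proof}
Proposition \ref{prop_mono}(i) gives $\gamma(q)<q\gamma_0/r$. By \eqref{barrier}, this is $A_\lambda>L_\lambda$. Proposition \ref{prop_mono}(ii) gives $v(q)\le v_0$, with equality only for $X^{BS}$. By \eqref{def_v},
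\[
v_0\,\gamma(q)(\gamma(q)+1)-\alpha\gamma(q)\ge q.
\]
The quadratic $g\mapsto v_0g(g+1)-\alpha g$ is below $q$ on $[0,g_\lambda)$. Hence $\gamma(q)\ge g_\lambda$, that is, $A_\lambda\le U_\lambda$, with equality only for $X^{BS}$.

Let $s\ge U_\lambda$. By \eqref{value}, $V_\lambda$ is nonincreasing, so $V_\lambda(s)\le K-A_\lambda<K-L_\lambda$. This is the upper bound in \eqref{value_bounds}. The function $x^{\gamma_0}(K-x)$ is strictly decreasing on $[A,K]$, so \eqref{power} gives
\[
s^{\gamma_0}V_\lambda(s)\ge A_\lambda^{\gamma_0}(K-A_\lambda)\ge U_\lambda^{\gamma_0}(K-U_\lambda).
\]
The last inequality is strict except for $X^{BS}$. For $X^{BS}$, the function $h_r(y)$ is a multiple of $y^{-\gamma_0}$ on $[1,\infty)$. By \eqref{value}, the first inequality is then an equality too.
\end{proof}

The lower bound on the barrier leads to a lower bound on the loss, at every initial price and without any moment condition.

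\begin{theorem}\label{thm_loss}
Let $X$ be a L\'evy process that is not a subordinator, and let $\gamma_0=A_\infty/(K-A_\infty)$. For all $\lambda,s>0$,
\begin{equation}\label{loss}
\frac{V_\lambda(s)}{V_\infty(s)}\le c_\lambda:=\frac\lambda{r+\lambda}\Big(1+\frac r{(r+\lambda)\gamma_0}\Big)^{\gamma_0}<\frac\lambda{r+\lambda}\,e^{r/(r+\lambda)}.
\end{equation}
In particular, the relative loss $1-V_\lambda(s)/V_\infty(s)$ exceeds $r^2/(2(r+\lambda)^2)$.
\end{theorem}

\begin{proof}
Put $A=A_\infty$, so that $c_\lambda=(\lambda/q)(L_\lambda/A)^{\gamma_0}$. By Proposition \ref{prop_mono}(i), $A_\lambda\ge L_\lambda$.

Suppose first that $s\le A_\lambda$. By \eqref{value}, $V_\lambda$ is convex with $V_\lambda(0+)=\lambda K/q$, and we know that $V_\lambda(A_\lambda)=K-A_\lambda$. Comparing $V_\lambda$ with its chord gives
\[
V_\lambda(s)\le\frac{\lambda K}q-s\Big(1-\frac{rK}{qA_\lambda}\Big)\le\frac{\lambda K}q-s\Big(1-\frac{rK}{qL_\lambda}\Big)=\frac\lambda q\Big(K-\frac{sA}{L_\lambda}\Big).
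\]
The right side is at most $(\lambda/q)V_\infty(sA/L_\lambda)$. By \eqref{power}, this is at most $c_\lambda V_\infty(s)$.

For $s>A_\lambda$, let $\rho:=\inf\{t\ge0:S_t\le A_\lambda\}$. The optimal rule of Proposition \ref{prop_solution} does not stop before $\rho$, and $\rho\notin\mathcal T$ a.s.\ by independence. The strong Markov property, the first case and the supermartingale property of $e^{-rt}V_\infty(S_t)$ give
\[
V_\lambda(s)=\E_s\big[e^{-r\rho}V_\lambda(S_\rho)1_{\{\rho<\infty\}}\big]\le c_\lambda\E_s\big[e^{-r\rho}V_\infty(S_\rho)1_{\{\rho<\infty\}}\big]\le c_\lambda V_\infty(s).
\]
Finally, with $\theta=r/q$, we have $(1+\theta/\gamma_0)^{\gamma_0}<e^\theta$ and $1-(1-\theta)e^\theta=\int_0^\theta xe^x\diff x>\theta^2/2$.
\end{proof}

\begin{remark}
(i) In the other direction, suppose that $\alpha<q$. Then $a(q)\E e^{M_q}=q/(q-\alpha)$ by (W1). Jensen's inequality in \eqref{value}, followed by \eqref{power}, gives $V_\lambda\ge(\lambda/q)(1-\alpha^+/q)^{\gamma_0}V_\infty$. So the relative loss is $O(1/\lambda)$, uniformly in $s$ and in $X\in\cL(\alpha,A)$.

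(ii) As $\lambda\downarrow0$, the factor $e^{r/(r+\lambda)}$ tends to $e$. This is the constant in the prophet inequality for random walks with negative drift, which goes back to \cite{DLT}.
\end{remark}

\begin{remark}[Other exercise intervals]
The extremality of $X^{BS}$ does not extend to all i.i.d.\ exercise intervals. For $0<\lambda_1<b<\lambda_2$, some mixture of the exponential laws with rates $\lambda_1$ and $\lambda_2$ has a Laplace transform $\ell$ with
\[
1-\ell(z)=\frac{z(z+b)}{(z+\lambda_1)(z+\lambda_2)}.
\]
The measure $\sum_nn^{-1}\p(T_n\in\diff t)$ has transform $-\log(1-\ell)$, and so has density $t^{-1}(1-e^{-\lambda_1t}+e^{-bt}-e^{-\lambda_2t})$. Repeat the proof of Proposition \ref{prop_solution} with $\ell(r)$ in place of $\lambda/q$ and with step law $\E[e^{-rT_1};X_{T_1}\in\cdot\,]/\ell(r)$. The barrier becomes
\[
K\,\frac{a(r)\,a(r+b)}{a(r+\lambda_1)\,a(r+\lambda_2)}.
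\]
It tends to $Ka(r+b)$ as $\lambda_1\downarrow0$ and $\lambda_2\uparrow\infty$. By Theorem \ref{thm_bounds} and \eqref{barrier}, this limit is strictly \emph{larger} for any $X\in\cL(\alpha,A)$ with jumps than for $X^{BS}$. We do not know whether $X^{BS}$ is extremal for constant intervals.
\end{remark}

\section{Spectrally one-sided examples}\label{sec_onesided}

We now show that the bounds of Theorems \ref{thm_bounds} and \ref{thm_loss} cannot be improved. Processes with one-sided jumps are enough. Throughout this section, we fix $\alpha\in\R$ and $A\in(0,K)$ with $v_0>0$.

We use the following fact from \cite[Chapter 8]{K}. If $X$ has non-monotone paths and no positive jumps, then $M_p$ is exponential, and its rate is the positive root $\Phi(p)$ of $\psi(z):=\log\E e^{zX_1}=p$.

\subsection{Spectrally negative case}

Put $\beta:=r/(v_0\gamma_0)$. The exponent of $X^{BS}$ is $\psi_\infty(z)=\alpha z+v_0z(z-1)$. The roots of $\psi_\infty=r$ are $-\gamma_0$ and $\beta$, and those of $\psi_\infty=q$ are $-g_\lambda$ and $q/(v_0g_\lambda)$.

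For $\eta\in(0,\infty)$, let $w:=v_0(\eta+\beta)$. Let $X^\eta$ have drift $\alpha+w$ and downward jumps that arrive at rate $w(\eta+1)$, with exponential sizes of rate $\eta$. Its exponent is
\[
\psi_\eta(z)=\alpha z+w\,\frac{z(z-1)}{\eta+z}.
\]
We have $\psi_\eta(1)=\alpha$ and $\psi_\eta(\beta)=\psi_\infty(\beta)=r>0$. So the drift is positive, the paths are non-monotone, and $\Phi(r)=\beta$. For large $\eta$ the process is close to $X^{BS}$. For small $\eta$, a typical jump wipes out almost all of the stock price.

\begin{lemma}\label{lem_SN}
The process $X^\eta$ belongs to $\cL(\alpha,A)$, and for this process
\[
\gamma(q)=\frac{q\gamma_0}r\cdot\frac{1+\eta/\Phi(q)}{1+\eta/\beta},\qquad
V_\lambda(s)=(K-A_\lambda)\Big(\frac{A_\lambda}s\Big)^{\gamma_0\eta/(\gamma_0+\eta+1)},\quad s\ge A_\lambda.
\]
\end{lemma}

\begin{proof}
For $p>0$, the function $(p-\psi_\eta(z))(\eta+z)$ is a quadratic polynomial, which we factor as $(\alpha+w)(\Phi(p)-z)(\xi_p+z)$. Evaluating it at $z=0$ and $z=-\eta$ gives
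\[
\xi_p=\frac{p\eta}{(\alpha+w)\Phi(p)},\qquad\eta-\xi_p=\frac{w\eta(\eta+1)}{(\alpha+w)(\Phi(p)+\eta)}.
\]
In particular, $0<\xi_p<\eta$. By (W1), for imaginary $z$,
\[
\E e^{zI_p}=\frac p{p-\psi_\eta(z)}\cdot\frac{\Phi(p)-z}{\Phi(p)}=\frac{\xi_p(\eta+z)}{\eta(\xi_p+z)}.
\]
Hence $\p(-I_p>x)=(1-\xi_p/\eta)e^{-\xi_px}$ for $x\ge0$, and
\[
\gamma(p)=\frac{\xi_p(\eta+1)}{\eta-\xi_p}=\frac pw\Big(1+\frac\eta{\Phi(p)}\Big).
\]
Taking $p=r$ gives $\gamma(r)=r/(v_0\beta)=\gamma_0$. So $X^\eta\in\cL(\alpha,A)$ and $\xi_r=\gamma_0\eta/(\gamma_0+\eta+1)$. Taking $p=q$ gives the first formula.

By the integral representation in \eqref{H}, $h_r(y)$ is a multiple of $y^{-\xi_r}$ on $[1,\infty)$. The second formula now follows from \eqref{value} and $V_\lambda(A_\lambda)=K-A_\lambda$.
\end{proof}

\begin{theorem}\label{thm_range}
Suppose that $v_0>0$. For every $\lambda>0$,
\[
\{A_\lambda:X\in\cL(\alpha,A)\}=(L_\lambda,U_\lambda],
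\]
and for every $s\ge U_\lambda$,
\[
\{V_\lambda(s):X\in\cL(\alpha,A)\}=\Big[(K-U_\lambda)\Big(\frac{U_\lambda}s\Big)^{\gamma_0},\ \frac\lambda{r+\lambda}(K-A)\Big).
\]
Every value is attained by $X^{BS}$ or by some $X^\eta$.
\end{theorem}

\begin{proof}
Theorem \ref{thm_bounds} gives the inclusions from left to right, and shows that $X^{BS}$ attains the closed ends.

The convex functions $\psi_\eta$ on $[0,\infty)$ depend continuously on $\eta\in(0,\infty]$, and hence so does $\Phi(q)$. By Lemma \ref{lem_SN} and \eqref{barrier}, $A_\lambda$ and $V_\lambda(s)$ are continuous in $\eta\in(0,\infty)$.

As $\eta\uparrow\infty$, we have $\Phi(q)\to q/(v_0g_\lambda)$, so $\gamma(q)\to g_\lambda$. Also $\xi_r\to\gamma_0$. Thus $A_\lambda$ and $V_\lambda(s)$ tend to the closed ends. As $\eta\downarrow0$, the bound $\Phi(q)>\beta$ gives $\gamma(q)\to q\gamma_0/r$. Also $\xi_r\to0$. Thus $A_\lambda\to L_\lambda$ and $V_\lambda(s)\to K-L_\lambda$, which are the open ends. The intermediate value theorem completes the proof.
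\end{proof}

\begin{remark}
The equation defining $g_\lambda$ can be written as
\[
r\,\frac{g(g+1)}{\gamma_0(\gamma_0+1)}+\alpha\,\frac{g(g-\gamma_0)}{\gamma_0+1}=q.
\]
Since $g_\lambda>\gamma_0$, it follows that $g_\lambda\to\gamma_0$ and $U_\lambda\to K$ as $\alpha\uparrow\infty$. So the upper bound in \eqref{PYbound} cannot be improved from knowledge of $A_\infty$ alone. The lower bound can be improved to $L_\lambda$, and no further.
\end{remark}

\subsection{Spectrally positive case}

Let $\mu$ be a finite nonzero measure on $(1,\infty]$. For $z\ge0$, define
\[
\omega(z):=c\int\frac{\mu(\diff\zeta)}{1+z/\zeta}\qquad\text{and}\qquad\chi(z):=-\alpha z+z(z+1)\,\omega(z),
\]
where $c>0$ is chosen so that $\omega(\gamma_0)=v_0$. Then $\chi(\gamma_0)=r$.

\begin{lemma}\label{lem_SP}
There is a process $X\in\cL(\alpha,A)$ without negative jumps such that $\log\E e^{-zX_1}=\chi(z)$ for $z\ge0$. For this process, $\gamma(p)$ is the positive root of $\chi=p$, and
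\begin{equation}\label{ratio_SP}
\frac{V_\lambda(s)}{V_\infty(s)}=\frac{(K-A_\lambda)A_\lambda^{\gamma_0}}{(K-A)A^{\gamma_0}},\quad s\ge A_\lambda.
\end{equation}
\end{lemma}

\begin{proof}
For $\zeta\in(1,\infty)$, let $\Pi_\zeta(\diff x):=\zeta^2(\zeta-1)e^{-\zeta x}\diff x$ on $(0,\infty)$. Direct integration gives $\int(e^x-1-x)\Pi_\zeta(\diff x)=1$ and
\[
\int\big(e^{-zx}-1+z(e^x-1)\big)\,\Pi_\zeta(\diff x)=\frac{z(z+1)}{1+z/\zeta}.
\]
So $\Pi:=c\int_{(1,\infty)}\Pi_\zeta\,\mu(\diff\zeta)$ is a L\'evy measure with $\int_1^\infty e^x\Pi(\diff x)<\infty$, and
\[
\chi(z)=-\alpha z+c\mu(\{\infty\})\,z(z+1)+\int\big(e^{-zx}-1+z(e^x-1)\big)\,\Pi(\diff x).
\]
This is the L\'evy--Khintchine formula of a process $X$ without negative jumps. Setting $z=-1$ gives $\E e^{X_1}=e^\alpha$. The process has positive jumps or a Gaussian part, and $\chi(\gamma_0)>0$, so its paths are non-monotone.

Applying the fact recalled above to $-X$, we see that $-I_p$ is exponential and that $\chi(\gamma(p))=p$. In particular, $\gamma(r)=\gamma_0$, so $X\in\cL(\alpha,A)$. Finally, $h_r(y)$ is a multiple of $y^{-\gamma_0}$ on $[1,\infty)$. Now \eqref{ratio_SP} follows from \eqref{classical}, \eqref{value} and the values of $V_\infty$ and $V_\lambda$ at their barriers.
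\end{proof}

\begin{theorem}\label{thm_loss_sharp}
Let $\lambda>0$ and $s\ge K$. If $v_0>0$, the supremum of $V_\lambda(s)/V_\infty(s)$ over $\cL(\alpha,A)$ equals $c_\lambda$. The supremum over all L\'evy processes that are not subordinators equals $\frac\lambda{r+\lambda}e^{r/(r+\lambda)}$. It is unchanged if $e^{-rt}S_t$ is required to be a martingale.
\end{theorem}

\begin{proof}
The upper bounds are Theorem \ref{thm_loss}. Take $\mu$ to be a point mass at $\zeta$, so that
\[
\chi(z)=-\alpha z+v_0\,z(z+1)\,\frac{\zeta+\gamma_0}{\zeta+z}.
\]
As $\zeta\downarrow1$, we have $\chi(z)\to(v_0(1+\gamma_0)-\alpha)z=rz/\gamma_0$. Hence $\gamma(q)\to q\gamma_0/r$ and $A_\lambda\to L_\lambda$. The ratio \eqref{ratio_SP} therefore tends to $(\lambda/q)(L_\lambda/A)^{\gamma_0}=c_\lambda$.

For the remaining claims, take $\alpha=r$ and let $A\uparrow K$. Then $\gamma_0\uparrow\infty$ and $c_\lambda\to(\lambda/q)e^{r/q}$.
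\end{proof}

As $\lambda\uparrow\infty$, we have $L_\lambda-A\sim r(K-A)/\lambda$ and $U_\lambda-A\sim A\sqrt{v_0/\lambda}$. The next theorem describes what a single process can do between these two orders. We write $f\asymp g$ if $f/g$ is bounded above and below by positive constants.

\begin{theorem}\label{thm_rates}
Suppose that $v_0>0$. For a function $\varepsilon:[1,\infty)\to(0,\infty)$, the following are equivalent.
\begin{enumerate}
\item[(a)] Some $X\in\cL(\alpha,A)$ satisfies $A_\lambda-A\asymp\varepsilon(\lambda)$ on $[1,\infty)$.
\item[(b)] There is $C\ge1$ such that
\[
\frac1C\cdot\frac{\lambda}{\lambda'}\le\frac{\varepsilon(\lambda')}{\varepsilon(\lambda)}\le C\sqrt{\frac{\lambda}{\lambda'}}\qquad\text{for all }1\le\lambda\le\lambda'.
\]
\end{enumerate}
The process in {\rm(a)} can be chosen without negative jumps.
\end{theorem}

\begin{proof}
By \eqref{barrier}, $A_\lambda-A=A/\gamma(q)$. Also $q\asymp\lambda$ on $[1,\infty)$.

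Assume (a). The left inequality in (b) holds because $\gamma(p)/p$ is nonincreasing. For $p\ge r$, Proposition \ref{prop_mono}(i) shows that $\gamma(p)\ge\gamma_0$, and that $1+\alpha\gamma(p)/p$ lies between $1$ and $1+\alpha\gamma_0/r>0$. Hence
\[
v(p)=\frac p{\gamma(p)^2}\cdot\frac{1+\alpha\gamma(p)/p}{1+1/\gamma(p)}\asymp\frac p{\gamma(p)^2},\quad p\ge r.
\]
Since $v$ is nonincreasing, the right inequality in (b) follows.

Assume (b). Put $\Gamma:=1/\varepsilon$, which tends to $\infty$, and define
\[
k(z):=\inf_{t\ge1}\frac t{\Gamma(t)}\Big(1+\frac z{\Gamma(t)}\Big),\quad z\ge0.
\]
This function is concave and nondecreasing, and $k\ge1/(C\Gamma(1))>0$ by (b). Taking $t=\lambda$ gives $k(\Gamma(\lambda))\le2\lambda/\Gamma(\lambda)$. Again by (b),
\[
\frac t{\Gamma(t)}\ge\frac\lambda{C\,\Gamma(\lambda)}\quad(t\ge\lambda),\qquad\frac{t\,\Gamma(\lambda)}{\Gamma(t)^2}\ge\frac\lambda{C^2\,\Gamma(\lambda)}\quad(1\le t\le\lambda).
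\]
Therefore
\begin{equation}\label{k}
\Gamma(\lambda)\,k(\Gamma(\lambda))\asymp\lambda.
\end{equation}

Replace $k$ on $[0,2]$ by $zk(2)/2$. The new function is still concave and nondecreasing. So its right derivative at $z$ equals $\mu((z,\infty])$ for a finite nonzero measure $\mu$ on $[2,\infty]$, and
\[
k(z)=\int(z\wedge\zeta)\,\mu(\diff\zeta),\quad z\ge2.
\]
Let $X$ be the process of Lemma \ref{lem_SP} for this $\mu$. Since $z/(1+z/\zeta)$ lies between $(z\wedge\zeta)/2$ and $z\wedge\zeta$, we have $z\omega(z)\asymp k(z)$ for $z\ge2$. The function $(z+1)\omega(z)$ is positive and nondecreasing, and at $z=\gamma_0$ it equals $\alpha+r/\gamma_0>\alpha$. Hence
\[
\chi(z)\asymp z(z+1)\,\omega(z)\asymp z\,k(z),\quad z\ge2\vee\gamma_0.
\]
By \eqref{k}, $\chi(\Gamma(\lambda))\asymp q=\chi(\gamma(q))$ for large $\lambda$. Because $\chi(z)/z$ is positive and nondecreasing on $[\gamma_0,\infty)$, this implies $\Gamma(\lambda)\asymp\gamma(q)$ for large $\lambda$. On bounded subintervals of $[1,\infty)$, both functions are bounded above and away from $0$. This proves (a).
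\end{proof}

\section{Call case}\label{sec_call}

For the payoff $(s-K)^+$ we assume, as in \cite{PY}, that $\delta:=r-\alpha>0$. Write $V^c_\lambda$ and $V^c_\infty$ for the Poisson and classical values, and $B_\lambda$ and $B_\infty$ for the corresponding barriers. The bound of \cite{PY} is $K<B_\lambda\le B_\infty$. The standard put-call symmetry (see \cite{FM}, and \cite{PPY} for Poisson exercise) turns our results into the following.

\begin{corollary}
Let $\alpha<r$ and $\lambda>0$.

{\rm(i)} Let $B>K$ and $\beta:=B/(B-K)$, and suppose that $v_c:=(r-\alpha\beta)/(\beta(\beta-1))>0$. Let $\beta_\lambda$ be the positive root of $v_cz(z-1)+\alpha z=r+\lambda$. Over all L\'evy processes with non-monotone paths, $\E e^{X_1}=e^\alpha$ and $B_\infty=B$, the range of $B_\lambda$ is
\[
\Big[B\Big(1-\frac1{\beta_\lambda}\Big),\ \frac{(\delta+\lambda)KB}{\delta B+\lambda K}\Big).
\]
The left end is attained only by a Brownian motion with drift. The possible orders of $B-B_\lambda$ are exactly those in Theorem \ref{thm_rates}{\rm(b)}.

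{\rm(ii)} If $\E e^{X_1}=e^\alpha$ and $-X$ is not a subordinator, then
\[
V^c_\lambda(s)<\frac\lambda{\delta+\lambda}\,e^{\delta/(\delta+\lambda)}\,V^c_\infty(s),\quad s>0,
\]
and the constant is best possible.
\end{corollary}

\begin{proof}
Change measure with the density process $e^{X_t-\alpha t}$. Under the new measure, $\tilde X:=-X$ is a L\'evy process with growth rate $-\alpha$, and the Poisson process is unchanged and still independent. This transformation is a bijection between the laws with growth rate $\alpha$ and those with growth rate $-\alpha$. It preserves Brownian motions with drift, and it exchanges subordinators with their negatives.

Let $\tilde V_\lambda$ and $\tilde A_\lambda$ refer to the put on $\tilde X$ with strike $K$ and discount rate $\delta$. For every stopping time $\tau$,
\[
\E\big[e^{-r\tau}(se^{X_\tau}-K)^+1_{\{\tau<\infty\}}\big]=\frac sK\,\tilde\E\Big[e^{-\delta\tau}\Big(K-\frac{K^2}se^{\tilde X_\tau}\Big)^+1_{\{\tau<\infty\}}\Big].
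\]
So $V^c_\lambda(s)=(s/K)\tilde V_\lambda(K^2/s)$ and $B_\lambda=K^2/\tilde A_\lambda$, for $0<\lambda\le\infty$. In (i), the dual put has $A=K^2/B$, $\gamma_0=\beta-1$, $v_0=v_c$ and $g_\lambda=\beta_\lambda-1$. Thus (i) follows from Theorems \ref{thm_bounds}, \ref{thm_range} and \ref{thm_rates}, and (ii) from Theorems \ref{thm_loss} and \ref{thm_loss_sharp}.
\end{proof}

\section{Numerical results}\label{sec_num}

To show the size of the improvement, we use the spectrally negative example of \cite{PY}. There $K=50$, $r=0.05$ and $\alpha=0.02$. The volatility is $0.2$, and downward jumps arrive at rate $1$ with exponential sizes of rate $2$. Thus
\[
\psi(z)=0.02\,z+z(z-1)\Big(0.02+\frac1{3(2+z)}\Big),\qquad a(p)=\frac p{p-\alpha}\cdot\frac{\Phi(p)-1}{\Phi(p)}\quad(p>\alpha).
\]
This gives $A_\infty\approx12.68$, so \eqref{PYbound} places $A_\lambda$ between $12.68$ and $50$ for every $\lambda$. The table compares the true barrier with the ends of the range in Theorem \ref{thm_range}. These ends depend on the model only through $A_\infty$ and $\alpha$.

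\begin{center}
\medskip
\begin{tabular}{c|ccc}
$\lambda$ & $L_\lambda$ & $A_\lambda$ & $U_\lambda$\\ \hline
$0.1$ & $25.12$ & $28.14$ & $29.49$\\
$1$ & $14.45$ & $16.39$ & $17.72$\\
$10$ & $12.86$ & $13.47$ & $14.16$
\end{tabular}
\medskip
\end{center}

\end{document}
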